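# Planning over Graph-structured Data with Ground Actions: Undecidability for One Fixed Insertion, Tower-completeness under Stratification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study plan existence and plan synthesis for finite graph-structured data whose initial state is described by a Description Logic knowledge base, using the action language of Ahmetaj, Calvanese, Ortiz and Šimkus. Both problems are known to be decidable for plans of bounded length. We ask when the bound can be dropped for ground actions. Both problems turn out to be undecidable for the single fixed action $A\oplus\exists r.A$, with a fixed goal and a precondition in $\mathcal{ALCHIF}$. For this action they become decidable if the knowledge bases lack either inverse roles or number restrictions. For stratified ground actions, which allow recursion but not through a quantifier, both problems are Tower-complete. With ranks bounded by a fixed $d$, plan existence is $(d+1)$-ExpSpace-complete and synthesis is $(d+2)$-ExpSpace-complete.

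## 1 Introduction

Graph-structured data (GSD) are often changed by a small repertoire of operations that are executed many times. An administrator typically knows the constraints that the data satisfy, but not the data themselves, and wants to know what these operations can bring about.

Ahmetaj, Calvanese, Ortiz and Šimkus [1] formalized this setting in Description Logics (DLs). A database is a finite interpretation, and an action inserts or deletes the answers to DL queries. *Plan existence* asks whether some sequence of actions reaches a goal from some model of a precondition. *Synthesis* asks for one sequence that works from all models. They showed that both problems are undecidable, and recovered decidability by bounding the length of plans.

Their undecidability proof needs a lot from the actions. These depend on the simulated machine, take parameters, test conditions, delete labels and create edges. One may therefore hope that the length bound is unnecessary for tamer actions, and in particular for *ground* actions, which have no parameters. This raises three questions:

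- Can the bound be dropped if the actions only insert, and their queries are positive?
- Which dependencies between updated symbols can be allowed?
- What does planning cost when it is decidable?

The answer to the first question is negative in a strong sense. Both problems are undecidable when the only action is
$$\beta=(A\oplus\exists r.A),$$
one step of breadth-first search, so that a plan is just a number. The goal is fixed and the precondition is in $\mathcal{ALCHIF}$. The proof first uses counting in finite models to make breadth-first search arrange the data in exact levels. It then simulates a counter machine by linear inequalities between consecutive levels, running a linear program alongside its dual. We also show that, for this action, undecidability needs both inverse roles and number restrictions.

For ground actions, we answer the second question with a dichotomy. A pattern of dependencies guarantees decidability exactly when none of its cycles passes through a quantifier. We call the resulting actions *stratified*, and answer the third question for them with tight bounds for every rank. The lower bounds already hold for DL-Lite preconditions and goals.

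## 2 Describing and Updating GSD

We use the DL $\mathcal{ALCHOIQ}br$ of [1]. *Roles* are role names $p$, inverses $p^-$, singletons $\{(o,o')\}$, unions $\rho\cup\rho'$, differences $\rho\setminus\rho'$, and range restrictions $\rho|_C$. The last of these keeps the pairs of $\rho$ whose second component is in $C$. *Concepts* are built from concept names, $\top$ and nominals $\{o\}$ by Boolean operators and the *quantifiers* $\exists\rho.C$, $\forall\rho.C$, ${\geq}k\,\rho.C$ and ${\leq}k\,\rho.C$. The last two are *number restrictions*, with $k$ in binary.

A *knowledge base* (KB) is a Boolean combination of *axioms*, that is, concept and role inclusions and assertions. An $\mathcal{ALCHIF}$ KB is a conjunction of axioms without nominals, whose roles have the form $p$ or $p^-$ and whose number restrictions have the form ${\leq}1\,\rho.\top$. The semantics is standard, except that **all interpretations are finite**.

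Every axiom says that a certain concept, its *violation concept*, is empty:

| Axiom | Violation concept |
|---|---|
| $C\sqsubseteq D$ | $C\sqcap\neg D$ |
| $\rho\sqsubseteq\rho'$ | $\exists(\rho\setminus\rho').\top$ |
| $o:C$ | $\{o\}\sqcap\neg C$ |
| $(o,o'):\rho$ | $\{o\}\sqcap\neg\exists\rho.\{o'\}$ |

**Definition 1 (Actions and plans [1]).** A *basic action* $E\oplus X$ or $E\ominus X$ adds the current extension of $X$ to that of $E$, or removes it. Here $E$ is a concept name and $X$ a concept, or $E$ is a role name and $X$ a role. *Ground actions* are built from basic actions by sequencing and by if-then-else, with KBs as *conditions*.

Let $Act$ be a finite set of ground actions. A sequence over $Act$ is a *plan for $\mathcal K$ from $\mathcal I$* if one can add zero or more fresh elements to $\mathcal I$ so that executing the sequence yields a model of $\mathcal K$. Fresh elements are unnamed and initially occur in no concept name or role name.

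We keep the problem names of [1]. The input consists of $Act$ and KBs $\mathcal K_{pre}$ and $\mathcal K$.

- **(P2)** Is there a plan for $\mathcal K$ from some model of $\mathcal K_{pre}$?
- **(S)** Is there a sequence that is a plan for $\mathcal K$ from every model of $\mathcal K_{pre}$?

In [1], the precondition and goal may contain variables. For ground actions these can be replaced by fresh individual names, since we make no unique name assumption.

**Example 1.** The action $\mathsf{Informed}\oplus\exists\mathsf{reportsTo}.\mathsf{Informed}$ passes a notice to everybody who reports to an informed person. Up to renaming, it is $\beta$.

## 3 Capturing Computations with One Action

This section provides the two tools behind the undecidability result. Let $\mathrm{dist}(x)$ be the length of a shortest $r$-path from $x$ to the initial extension of $A$, or $\infty$ if there is none. After $\beta^n$, the extension of $A$ is $\{x\mid\mathrm{dist}(x)\le n\}$. Our goal KB is
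$$\mathcal G:\qquad A\equiv\exists s^-.\top .$$
Fresh elements never satisfy either side, so we may ignore them for the goals $\mathcal G$ and $\neg\mathcal G$.

For lists of concepts, let $(C_1,\dots,C_k)\preceq(D_1,\dots,D_l)$ abbreviate the following axioms, with fresh role names $e_{ij}$:
$$C_i\sqsubseteq\bigsqcup_j\exists e_{ij}.D_j,\qquad \top\sqsubseteq{\leq}1\,e_{ij}^-.\top,\qquad \exists e_{ij}^-.\top\sqsubseteq\neg\exists e_{i'j}^-.\top\quad(i\ne i').$$
In any model, these roles provide an injection from the disjoint union of the $C_i$ into that of the $D_j$. Conversely, any such injection gives an interpretation of the roles that satisfies the axioms.

Write $\mathit{First}$ for $\neg\exists s^-.\top$ and $\mathit{Last}$ for $\neg\exists s.\top$. Given a finite set of role names called *horizontal*, let $\mathcal K_{lev}$ consist of the following axioms.

1. $\top\sqsubseteq({\leq}1\,s.\top)\sqcap({\leq}1\,s^-.\top)$, $\ s\sqsubseteq r$, and $A\equiv\mathit{Last}$.
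2. $\mathit{Ref}\sqsubseteq\forall s.\mathit{Ref}\sqcap\forall s^-.\mathit{Ref}\sqcap{\leq}1\,r.\top$.
3. $(\neg\mathit{Ref})\preceq(\mathit{Ref})$ and $(\mathit{Ref}\sqcap\mathit{First})\preceq(\neg\mathit{Ref}\sqcap\mathit{First})$, using roles that are not horizontal.
4. $\mathit{First}\sqsubseteq\mathit{Ev}$, $\ \mathit{Ev}\sqsubseteq\forall s.\neg\mathit{Ev}$, and $\neg\mathit{Ev}\sqsubseteq\forall s.\mathit{Ev}$.
5. For each horizontal $e$: $\ e\sqsubseteq r$, $\ e^-\sqsubseteq r$, $\ \mathit{Ev}\sqsubseteq\forall e.\mathit{Ev}$, and $\neg\mathit{Ev}\sqsubseteq\forall e.\neg\mathit{Ev}$.

Breadth-first search sees only shortest paths, so it cannot detect that an $s$-path with shortcuts is too long. The paths in $\mathit{Ref}$ have no shortcuts, and item 3 transfers their length to all other paths.

**Lemma 1.** *Let $\mathcal I\models\mathcal K_{lev}$, and suppose that $\beta^n$ takes $\mathcal I$ to a model of $\mathcal G$. Then $s$ partitions the domain into paths $x_0,\dots,x_{n+1}$. Call $i$ the* level *of $x_i$. Horizontal roles connect only elements of the same level.*

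*Proof.* By items 1 and 2, $s$ partitions the domain into paths and cycles, each lying inside or outside $\mathit{Ref}$. The goal says that $\mathrm{dist}(x)>n$ holds exactly for the first elements of paths.

An element of $\mathit{Ref}$ outside $A$ has its $s$-successor as its only $r$-successor. On a cycle in $\mathit{Ref}$ all distances would be infinite, so there is no such cycle. On a path $x_0,\dots,x_l$ in $\mathit{Ref}$ we have $\mathrm{dist}(x_i)=l-i$, and hence $l=n+1$. Every other path has at least $n+2$ elements, because $s\sqsubseteq r$.

Suppose there are $m$ paths inside $\mathit{Ref}$ and $m'$ outside. Item 3 gives
$$m'(n+2)\le|(\neg\mathit{Ref})^{\mathcal I}|\le|\mathit{Ref}^{\mathcal I}|=m(n+2)\le m'(n+2).$$
Thus all paths have exactly $n+2$ elements, and there are no cycles.

On each path, $n+1\le\mathrm{dist}(x_0)\le i+\mathrm{dist}(x_i)\le n+1$, so $\mathrm{dist}(x_i)=n+1-i$. A horizontal edge is an $r$-edge in both directions, so the levels of its ends differ by at most one. By items 4 and 5 they have the same parity. ∎

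A comparison $\preceq$ that uses horizontal roles therefore holds on each level separately. This lets us express the following systems.

**Definition 2.** A *linear loop* over variables $y=(y_1,\dots,y_k)$ consists of finite conjunctions $\mathit{Init}(y)$, $\mathit{Step}(y,y')$ and $\mathit{Fin}(y)$ of homogeneous non-strict linear inequalities with integer coefficients. A *run of length $N$* is a sequence $y(0),\dots,y(N)\in\mathbb N^k$ satisfying $y_1(0)\ge1$, $\mathit{Init}(y(0))$, $\mathit{Fin}(y(N))$, and $\mathit{Step}(y(t),y(t+1))$ for all $t<N$.

The sum of two runs of the same length is again a run, so a loop cannot branch on a zero test. Nevertheless, the lengths of its runs can reveal whether a machine halts.

**Lemma 2.** *From a deterministic two-counter machine, started with empty counters, one can compute linear loops $\mathcal L^+$ and $\mathcal L^-$ such that, for every $N$:*

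- *$\mathcal L^+$ has a run of length $N$ iff the machine halts within $N$ steps;*
- *$\mathcal L^-$ has a run of length $N$ iff it does not.*

*Proof.* Each non-halting state either increments a counter, or tests a counter and decrements it if it is positive. We let the halting state $q_h$ repeat forever. Encode a configuration by a vector $v$ consisting of the counters $c_1,c_2$ and a 0/1 indicator $z_q$ for each state $q$.

If $q$ tests $c_j$, its two branches have the indicators $\min(z_q,c_j)$ and $z_q-\min(z_q,c_j)$. The next value of $z_q$ is the sum of the indicators of the branches entering $q$. Each counter changes by a signed sum of branch indicators. So the successor configuration is $\Phi(v)$, for a map $\Phi$ built from $0$, $+$, $-$ and $\min$.

We first remove subtraction, following an idea used in [4]. Write $v=v^+-v^-$ and $x=(v^+,v^-)$. The identity
$$\min(f-g,\ f'-g')=(f+f')-\max(g+f',\ g'+f)$$
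shows that each coordinate of $\Phi(v^+-v^-)$ is a difference of two terms built from the entries of $x$ by $0$, $+$ and $\max$. Use these two terms as the new entries of $v^+$ and $v^-$. Starting from $x_0=(v_0,0)$, where $v_0$ is the initial configuration, we obtain vectors $x_0,x_1,\dots$ over $\mathbb N$ such that $x_t$ represents the configuration at time $t$.

Each of the terms is a maximum of finitely many linear forms with coefficients in $\mathbb N$. Let $\mathcal M$ be the finite set of matrices obtained by choosing one form for each coordinate. Then, for every $t$,
$$Mx_t\le x_{t+1}\ \text{ for all }M\in\mathcal M,\quad\text{with equality for some }M_t\in\mathcal M.\tag{1}$$
Choose row vectors $a,b$ over $\mathbb N$ such that $(a-b)x_t$ is the value of $z_{q_h}-\sum_{q\ne q_h}z_q$ at time $t$. This value is $1$ if the machine has halted and $-1$ otherwise.

The variables of $\mathcal L^+$ are a scalar $\mu$, which serves as $y_1$, a column vector $u$, and a row vector $w_M$ for each $M\in\mathcal M$. Writing $w$ for $\sum_Mw_M$, the constraints are:
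$$\begin{aligned}
\mathit{Init}:&\quad u=\mu x_0,\qquad w=\mu a;\\
\mathit{Step}:&\quad u'\ge Mu\ \ (M\in\mathcal M),\qquad w'=\textstyle\sum_Mw_MM;\\
\mathit{Fin}:&\quad wx_0\ge bu.
\end{aligned}$$
Intuitively, $u$ certifies an upper bound on $bx_N$, and the dual variables $w$ certify a lower bound on $ax_N$.

Consider a run of length $N$, and let $\mu\ge1$ denote the initial value of the scalar. Using the matrices $M_t$, induction gives $u(t)\ge\mu x_t$. By (1), for $t<N$,
$$w(t+1)\,x_{N-t-1}=\sum_Mw_M(t)\,Mx_{N-t-1}\le w(t)\,x_{N-t}.$$
Therefore
$$\mu\,ax_N=w(0)\,x_N\ \ge\ w(N)\,x_0\ \ge\ b\,u(N)\ \ge\ \mu\,bx_N,$$
and the machine has halted by time $N$.

Conversely, suppose that $ax_N\ge bx_N$. Take $\mu=1$ and $u(t)=x_t$. At each time $t<N$, put all of $w(t)$ into the summand for $M_{N-t-1}$, and split $w(N)$ arbitrarily. Then $w(N)x_0=ax_N\ge bx_N=b\,u(N)$, so this is a run.

To obtain $\mathcal L^-$, exchange $a$ and $b$. ∎

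## 4 Planning with a Single Insertion

We now combine the two lemmas.

**Theorem 1.** *Problems (P2) and (S) are undecidable for the fixed set $Act=\{A\oplus\exists r.A\}$ and preconditions in $\mathcal{ALCHIF}$. The goal can be fixed to $\mathcal G$ for (P2), and to $\neg\mathcal G$ for (S).*

*Proof.* Given a linear loop $\mathcal L$, take a concept name $Y_j$ for each variable $y_j$. Translate each inequality of $\mathcal L$ as follows.

- Rewrite it as "sum $\le$ sum" with all coefficients equal to one, repeating variables as needed.
- Replace $y_j$ by $Y_j$ and $y_j'$ by $\exists s.Y_j$.
- Intersect each concept on the left with $\mathit{First}$, $\neg\mathit{Last}$ or $\mathit{Last}$, according to whether the inequality belongs to $\mathit{Init}$, $\mathit{Step}$ or $\mathit{Fin}$.
- Compare the two lists by $\preceq$, using fresh horizontal roles.

Let $\mathcal K_{\mathcal L}$ consist of these axioms, $\mathcal K_{lev}$, and the assertion $o:\mathit{First}\sqcap Y_1$. We claim that $\beta^n$ takes some model of $\mathcal K_{\mathcal L}$ to a model of $\mathcal G$ iff $\mathcal L$ has a run of length $n+1$.

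Given such a model, apply Lemma 1 and let $y_j(t)$ be the number of elements of $Y_j$ on level $t$. The role $s$ is a bijection between consecutive levels, so $\exists s.Y_j$ has $y_j(t+1)$ elements on level $t\le n$. The horizontal injections preserve levels, so every inequality holds where it is required. The assertion gives $y_1(0)\ge1$.

Conversely, given a run, let $m$ be its largest entry. Take $2m$ disjoint $s$-paths with $n+2$ elements each, and put $m$ of them into $\mathit{Ref}$. Let $A$ be the last level and $\mathit{Ev}$ the even levels. On level $t$, put $y_j(t)$ elements outside $\mathit{Ref}$ into $Y_j$, and interpret $o$ as an element of $Y_1$ on level $0$.

The injections of item 3 exist, and the horizontal injections can be chosen level by level outside $\mathit{Ref}$. Let $r$ be the union of $s$, the horizontal roles and their inverses. This is a model of $\mathcal K_{\mathcal L}$ in which level $t$ has distance $n+1-t$. Hence $\beta^n$ achieves $\mathcal G$, which proves the claim.

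By Lemma 2, each of the following is now equivalent to the machine halting within $n+1$ steps:

- $\beta^n$ is a plan for $\mathcal G$ from some model of $\mathcal K_{\mathcal L^+}$;
- $\beta^n$ is a plan for $\neg\mathcal G$ from every model of $\mathcal K_{\mathcal L^-}$.

The halting problem for two-counter machines is undecidable [12]. ∎

### 4.1 Regaining Decidability

The reduction uses no nominals, but it compares cardinalities by combining inverse roles with number restrictions. Neither can be spared. The proofs of the next theorem and of those in Section 5 are in the appendix.

**Theorem 2.** *For $Act=\{A\oplus\exists r.A\}$, problems (P2) and (S) are decidable if $\mathcal K_{pre}\wedge\mathcal K$ is an $\mathcal{ALCHOIQ}br$ KB without inverse roles, or one without number restrictions.*

## 5 Planning with Stratified Actions

To keep the full KB language, we must exclude actions like $\beta$. We do so by forbidding recursion through quantifiers.

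**Definition 3.** A *ranking* assigns a natural number $\mathrm{rk}(E)$ to each concept name and role name. It extends to expressions as follows:

- $\top$, nominals and singleton roles have rank $0$;
- a quantified concept with role $\rho$ and filler $C$ has rank $1+\max(\mathrm{rk}(\rho),\mathrm{rk}(C))$;
- every other constructor takes the maximum rank of its arguments.

A set of ground actions is *$d$-stratified* if there is a ranking with values at most $d$ such that:

- $\mathrm{rk}(X)\le\mathrm{rk}(E)$ for each of its basic actions $E\oplus X$ and $E\ominus X$;
- the violation concepts of all axioms in its conditions have rank at most $d$.

The set is *stratified* if it is $d$-stratified for some $d$.

Quantifier-free recursion is allowed, and a condition may refer to names of higher rank than those it controls. The precondition and the goal are unrestricted.

**Example 2.** The actions
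$$\mathsf{Paused}\oplus\mathsf{Active},\qquad\mathsf{Active}\ominus\mathsf{Paused},\qquad\mathsf{Empl}\ominus\forall\mathsf{worksFor}.\neg\mathsf{Active}$$
form a 1-stratified set: give $\mathsf{Empl}$ rank 1 and all other names rank 0. Adding $\mathsf{Active}\ominus\forall\mathsf{worksFor}^-.\neg\mathsf{Empl}$ destroys stratification.

Let $\exp_0(m)=m$ and $\exp_{i+1}(m)=2^{\exp_i(m)}$. The class $i$-ExpSpace consists of the problems solvable in space $\exp_i$ of a polynomial. Tower consists of those solvable in time bounded by a tower of exponentials of elementary height, and completeness for it is under elementary reductions [15].

**Theorem 3.** *Consider ground actions and $\mathcal{ALCHOIQ}br$ KBs.*

- *For each fixed $d\ge0$ and $d$-stratified $Act$, problem (P2) is $(d+1)$-ExpSpace-complete and problem (S) is $(d+2)$-ExpSpace-complete.*
- *For stratified $Act$, both problems are Tower-complete.*

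*The lower bounds hold for DL-Lite$_{\mathcal R}$ preconditions and goals, with actions that use only $\mathcal{ALC}$ concepts and update only concept names.*

No weaker requirement on the dependencies between names suffices. A *pattern* is a finite directed graph on concept names and role names in which some edges are *special*, including all edges from role names to concept names. A set $Act$ *follows* the pattern if:

- every name it updates is a vertex;
- whenever a vertex $E'$ occurs in $X$ for one of its basic actions $E\oplus X$ or $E\ominus X$, there is an edge $E'\to E$, which is special if the occurrence is inside a quantified concept.

**Theorem 4.** *Fix a pattern, and consider $\mathcal{ALCHOIQ}br$ KBs and the sets of ground actions that follow it. If no cycle of the pattern contains a special edge, then (P2) and (S) are decidable. Otherwise both are undecidable.*

## 6 Related Work

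The undecidability results in [1, Theorems 8 and 11] use lightweight KBs and parameterized actions that depend on the machine. Theorem 1 moves the whole machine into the precondition, and Theorem 2 shows that, for our action, this needs a richer KB language. Later work on the framework treats static verification under path constraints [6] and under SHACL constraints [2].

Closest to Section 5 is the work of Zarrieß and Claßen [17] on Golog programs over ground actions and two-variable logic. They show that verification with non-local effects is undecidable in general. They obtain decidability for *acyclic* theories and for *flat* theories, whose effects are quantifier-free. Stratification combines these two ideas, here over finite data. What we add is the exact complexity, and undecidability for every pattern outside the class. Special edges come from weak acyclicity [10], which has also been applied to actions over DL KBs [3].

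Satisfiability is undecidable for modal logic with inflationary fixed points [8], where non-monotone recursion can compare the stages of iterations. Our recursion is monotone, and the goal observes only one stage. By contrast, finite satisfiability of two-variable logic with counting stays decidable with certain reachability requirements, namely that two given relations be forests [7].

Several ingredients of our proofs are borrowed. The simulation of counter machines by $\max$ and $+$ follows Balaji et al. [4], and Lemma 2 combines it with linear programming duality. The lower bounds in Theorem 3 use nested counters in the style of Stockmeyer [16]. They also use uncertainty about the initial state to check a computation, as is usual in conformant planning [11]. Lemma 3 in the appendix adapts an argument of Pratt-Hartmann [14] to an explicitly given set of colors.

## 7 Conclusions

For $\mathcal{ALCHOIQ}br$ KBs, the length bound of [1] cannot be dropped even for one fixed positive insertion. It can be dropped for stratified ground actions, at the price of one exponential per rank, and no further dependency pattern can be admitted.

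Theorem 4 classifies patterns and not individual sets of actions. It remains open which non-stratified sets have a decidable planning problem. We also do not know whether Theorem 1 holds for preconditions in DL-Lite with functionality.

## Appendix

For the decision procedures we normalize the input, without changing ranks or introducing inverses.

- Each singleton role $\{(o,o')\}$ is replaced by a fresh name $p$ of rank 0, and $\exists p.\top\equiv\{o\}$ and $\top\sqsubseteq\forall p.\{o'\}$ are added to $\mathcal K_{pre}$.
- Each axiom is written as $C\sqsubseteq\bot$.
- Using negation and $\rho|_C$, all quantifiers are expressed by *restrictions* ${\geq}k\,\rho.\top$ with $k\ge1$. If the input has no number restrictions, then always $k=1$.

The *link* of a pair $(x,y)$ is the set of all $p$ and $p^-$ that contain it, where $p$ ranges over the role names of the input. We write $\lambda^-$ for the reverse of a link $\lambda$. Membership of $(x,y)$ in a role $\rho$ requires a nonempty link. It depends only on that link and on which subconcepts of $\rho$ hold at $y$.

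### Proof of Theorem 2

Fresh elements never enter $A$. Obtain $\mathcal K^+$ from $\mathcal K$ by replacing each axiom that a fresh element violates with $\top\sqsubseteq\bot$. Then $\beta^n$ is a plan from $\mathcal I$ iff its result on $\mathcal I$ satisfies $\mathcal K\vee\mathcal K^+$. Let $\mathcal K'$ be this disjunction with $A$ renamed to a fresh $A'$.

For a KB $\mathcal K^*$, let $\mathrm{Len}(\mathcal K^*)$ be the set of all $n$ such that $\mathcal K^*$ has a model in which $A'$ is $\{x\mid\mathrm{dist}(x)\le n\}$. Problem (P2) asks whether $\mathrm{Len}(\mathcal K_{pre}\wedge\mathcal K')\ne\emptyset$. Problem (S) asks whether $\mathrm{Len}(\mathcal K_{pre}\wedge\neg\mathcal K')\ne\mathbb N$. It suffices to compute a unary automaton for $\mathrm{Len}(\mathcal K^*)$.

Let $cl$ contain $A$, $A'$ and the subconcepts of $\mathcal K^*$. If $\mathcal K^*$ has no inverses, we omit inverses from links. Otherwise we add to $cl$ the restrictions expressing $\exists P.\{o\}$, for all role names and inverses $P$ and all individuals $o$ of the input. A *type* is a subset of $cl$ that respects the Boolean operators. It is *named* if it contains a nominal. Let $h$ be one plus the sum of the numbers in the restrictions of $cl$.

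The *stage* of $x$ is $\min(\mathrm{dist}(x),n+1)$. A model witnessing $n\in\mathrm{Len}(\mathcal K^*)$ gives a word $\Gamma_0\cdots\Gamma_{n+1}$, where $\Gamma_i$ is the set of types at stage $i$. Call $(\tau,i)$ a *pair* of the word if $\tau\in\Gamma_i$. The word has the following properties.

**(a)** There is at least one pair, and each nominal occurs in exactly one. For each pair, $A\in\tau$ iff $i=0$, and $A'\in\tau$ iff $i\le n$. Moreover, $\mathcal K^*$ is true when $C\sqsubseteq\bot$ is read as "no type in the word contains $C$".

**(b)** Each pair $(\tau,i)$ has a list of at most $h$ entries $(\lambda,\tau',j)$, where $(\tau',j)$ is a pair and no named type occurs twice. Read as a list of distinct neighbors, it satisfies exactly the restrictions in $\tau$. Entries with $r\in\lambda$ have $j\ge i-1$. If $1\le i\le n$, some such entry has $j=i-1$.

**(c)** If inverses are present, the lists can be chosen so that every entry also satisfies the following:

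- if $r^-\in\lambda$, then $i\ge j-1$;
- a neighbor with link $\lambda^-$ and type $\tau$ witnesses no restriction of $cl\setminus\tau'$;
- if $\{o\}\in\tau'$, then $\lambda=\{P\mid\exists P.\{o\}\in\tau\}$;
- if $\{o\}\in\tau$, then $\lambda^-=\{P\mid\exists P.\{o\}\in\tau'\}$.

To obtain a list, take an element realizing the pair. For each restriction ${\geq}k\,\rho.\top$, select $k$ of its $\rho$-successors, or all of them if there are fewer. If $1\le i\le n$, also select an $r$-successor of stage $i-1$.

Conversely, take a word satisfying (a)–(c). Create one element for each pair with a named type. For every other pair, create three groups of $h$ elements, numbered modulo 3. Each element realizes its list by links to distinct elements. An unnamed element in group $g$ chooses its unnamed targets in group $g+1$.

Without inverses, these choices do not interact, and the outgoing edges of each element are exactly those in its list. With inverses, two elements can choose each other, or an element itself, only if one is named. In that case (c) makes the links agree. Also by (c), an edge chosen by another element makes no further restriction true, since all numbers are 1.

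In both cases, induction on concepts shows that every element has its intended type. The intended stage is $0$ exactly on $A$ and drops by at most one along any $r$-edge. From stages $1,\dots,n$ it does drop along some $r$-edge. It therefore equals the actual stage, and $n\in\mathrm{Len}(\mathcal K^*)$.

Conditions (a)–(c) form a first-order sentence about words over a finite alphabet. Such a sentence can be effectively translated into a finite automaton [5]. Forgetting the letters and subtracting two from the length gives the required automaton. ∎

### A realizability lemma

A *specification* consists of a finite set of *colors*, some marked *unique*, a finite set of links closed under reversal, and a list of constraints for each color. A constraint requires at least $k$, or fewer than $k$, neighbors whose link and color form a pair in a given set.

A *realization* is a finite colored graph without loops or parallel edges, in which each edge carries mutually reverse links in its two directions. It must use every color, use each unique color exactly once, and satisfy all constraints.

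**Lemma 3.** *Realizability is in NP if sets are listed explicitly and numbers are in unary.*

*Proof.* Let $h$ be one plus the sum of all numbers in the constraints. In a realization, each node $x$ selects $k$ witnesses for each lower bound $k$, and all neighbors counted by its upper bounds. Write $x\to y$ if $x$ selects $y$. Each node selects at most $h$ others.

Join distinct nodes if one reaches the other in at most two $\to$-steps. Every subgraph of the resulting graph has average degree at most $2(h+h^2)$, so the graph has a proper coloring with $2(h+h^2)+1$ colors. Refine the original colors by this coloring, and split every part with fewer than $3h$ nodes into singletons. We obtain polynomially many *classes*, each a singleton or of size at least $3h$.

The *star* of $x$ consists of its class and one entry for each $y$ with $x\to y$. The entry records the link, the class of $y$, and whether the selection is *mutual* or *one-way*. The stars have the following properties.

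1. Each star satisfies the constraints of its color. A one-way entry, seen from its target, is counted by no upper bound of the target's color.
2. No entry has the class of its own star. If an entry is mutual or has a singleton class, no other entry of that star has the same class.
3. If the star of a singleton class $b$ has a one-way entry to class $a$, no star of class $a$ has an entry to $b$.
4. Each class has one node or at least $3h$ nodes, as designated. Counted over all nodes, there are as many mutual entries from $a$ to $b$ with link $\lambda$ as from $b$ to $a$ with link $\lambda^-$.

Properties 2 and 3 hold because distinct nodes within two $\to$-steps have different classes.

Conversely, take any classes and any multiset of stars with these properties, such that every color occurs and unique colors occur once. Create a node for each star. Match the mutual entries using property 4. By property 2, this creates no loops or parallel edges, and a node with a one-way entry to a class has no mutual edge to that class.

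Next realize the one-way entries. Split each large class into three groups of at least $h$ nodes. Between large classes, a node in group $g$ chooses distinct targets in group $g+1$ modulo 3. If one of two classes is a singleton, property 3 ensures that choices between them go in only one direction, and property 2 ensures that there are enough targets. Thus no pair receives two edges. By property 1, all constraints hold.

It remains to bound the size of this certificate. Properties 1–3 survive the removal of stars. After adding slack variables, property 4 is a system of polynomially many equations, say $q$, in the multiplicities of the stars. Its coefficients have absolute value at most $h$. If such a system is solvable over $\mathbb N$, it has a solution with at most $2q\log_2(4qh)$ nonzero entries [9]. The system restricted to these variables then has a solution of polynomial bit length [13]. So a certificate can be guessed and checked in polynomial time. ∎

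### Proof of Theorem 3

**Upper bounds.** Let $\ell$ be the input size and $k_{\max}\ge1$ a bound on the numbers in its restrictions. Names that do not occur in $Act$ get rank 0. In this proof, types and links always refer to the *initial* interpretation.

The *0-type* of $x$ lists the concept names and nominals of the input that hold at $x$. Its *$(i+1)$-type* consists of its $i$-type and, for each nonempty link $\lambda$ and $i$-type $\tau$, the number of elements $y$ of type $\tau$ such that $(x,y)$ has link $\lambda$. These numbers are capped at $k_{\max}$. If $t_i$ is the number of possible $i$-types, then $t_0\le2^{O(\ell)}$ and $t_{i+1}\le2^{2^{O(\ell)}t_i}$. Hence $t_d\le\exp_{d+1}(O(\ell))$.

A *table* assigns a set of $i$-types to each concept name of rank $i$. To each role name of rank $i$ it assigns a set of triples $(\tau,\lambda,\tau')$, with $i$-types $\tau,\tau'$ and a nonempty link $\lambda$. Over any initial interpretation, a table describes new extensions of all names. There is an evident table for the initial state.

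From a table we can compute such a set for every expression of rank at most $d$. Boolean operators and role constructors are set operations, after lifting their arguments to a common rank. For ${\geq}k\,\rho.\top$ with $\rho$ of rank $i$, we add up the relevant capped numbers in each $(i+1)$-type. By stratification, basic actions therefore transform tables into tables. The truth of a condition depends only on the table and on the set $\Theta$ of realized $d$-types. Fresh elements remain isolated, and their only effect on $\Theta$ is to add the type $\tau_\emptyset$ of an isolated unlabeled element.

We need the following *final test*. Given $\Theta$ and tables $T,T'$, is there a model $\mathcal I$ of $\mathcal K_{pre}$ that realizes exactly $\Theta$ and gives prescribed truth values to $\mathcal K$ in the following two states?

- The state described by $T$ over $\mathcal I$.
- The state described by $T'$ over $\mathcal I$ with one fresh element.

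Let the color of an element consist of its $d$-type, its link to itself, and the truth values of the subconcepts of $\mathcal K_{pre}$ initially and of $\mathcal K$ in both states. Guess the set of realized colors and check that:

- its $d$-types form $\Theta$, and each self-link equals its reverse;
- the truth values respect the 0-types, the tables and the Boolean operators;
- each nominal occurs in exactly one color, which we mark unique;
- the KBs get the required truth values, where the fresh element is evaluated directly from $T'$.

What remains is that the numbers in the types and the truth values of the restrictions be correct. After subtracting the contribution of self-links, these are constraints as in Lemma 3. By induction on types and concepts, their realizations are exactly the desired interpretations with these colors. The test thus takes nondeterministic time polynomial in $t_d\cdot2^{\ell}$.

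For (P2), guess $\Theta$ and whether fresh elements are added. Guess the actions one at a time, storing only the current table. Then apply the final test, requiring $\mathcal K$ to hold in the chosen state.

For (S), guess the actions while storing a table $T_\Theta$ for *every* set $\Theta$. Accept if there is no $\Theta$ for which the final test, with tables $T_\Theta$ and $T_{\Theta\cup\{\tau_\emptyset\}}$, can make $\mathcal K$ false in both states.

These procedures use $(d+1)$-fold and $(d+2)$-fold exponential space, respectively. Savitch's theorem removes the nondeterminism.

Finally, the requirements that basic actions place on a ranking have the forms $\mathrm{rk}(E)\ge j$ and $\mathrm{rk}(E)\ge\mathrm{rk}(E')+j$, where $j$ is a quantifier depth. They are solvable iff no cycle has positive weight. In that case the least solution is bounded by the number of quantifiers in $Act$. Every stratified set is therefore $O(\ell)$-stratified, which gives membership in Tower.

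**Lower bounds.** Given $m\ge1$, let $L_i=\exp_{i+1}(m)$. Every element $x$ of any interpretation has an *$i$-address* below $L_i$, for each $i\le d$. The bits of its 0-address are given by concept names $B_0,\dots,B_{m-1}$. Bit $j$ of its $(i+1)$-address is 1 iff $x$ has an $r$-successor with $i$-address $j$. The names $B_j$ and $r$ are never updated.

An interpretation is *complete* if all $i$-addresses occur for all $i\le d$. Complete interpretations exist. Start with all 0-addresses, and for each set of $i$-addresses add a new element pointing to representatives of exactly those addresses.

We describe a program whose control state is stored in *flags*. A flag is a concept name $F$ of rank 0, set by $F\oplus\top$, cleared by $F\ominus\top$, and tested for emptiness. The precondition contains $F\sqsubseteq\neg F$ for every flag, which encodes the initial control state. The goal is $o:\mathit{Acc}$ for a flag $\mathit{Acc}$ that is never cleared. One conditional action $\mathit{step}$ executes the current line of the program.

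For each $i\le d$, use concept names $P_i,Q_i$ of rank $i$. We say that $P_i$ *points to* $j$ if it is nonempty and consists of all elements with $i$-address $j$. The procedure $\mathit{move}_i$ resets this pointer to 0, or increments or decrements it modulo $L_i$ and reports overflow. It works as follows.

1. Execute $Q_i\oplus\top$.
2. Go through the bit positions in increasing order. For $i=0$, let $X$ range over $B_0,\dots,B_{m-1}$. For $i>0$, let $X=\exists r.P_{i-1}$, and use $\mathit{move}_{i-1}$ to reset $P_{i-1}$ and then increment it until it overflows.
3. At each position, determine the new bit. For a reset it is 0. Otherwise, read the old bit by testing whether $P_i\sqcap X$ is nonempty, and use a carry flag. Execute $Q_i\ominus\neg X$ if the new bit is 1, and $Q_i\ominus X$ otherwise.
4. After the last position, execute $P_i\ominus\top$ and $P_i\oplus Q_i$. If $P_i$ is empty, *abort*.

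By induction on $i$, the procedure is correct unless it aborts, and it aborts only on reaching a missing address. At most one call is active for each $i$, so return addresses fit into flags. The resulting action is $d$-stratified and has size polynomial in $m$ and $d$.

The program starts by running through all $d$-addresses. This sweep aborts exactly on incomplete interpretations. Afterwards, $P_d$ serves as the head of a tape with $L_d$ cells. Each binary track of the tape is a concept name $U$ of rank $d$. It is read by testing whether $P_d\sqcap U$ is nonempty, and written by $U\oplus P_d$ or $U\ominus P_d$.

The program can thus simulate a deterministic Turing machine on this tape. Every initial tape content occurs in some complete interpretation, and adding fresh elements to a complete interpretation does not change that content.

*Problem (P2).* The program clears the tape, writes a given input, and simulates a machine that uses space $\exp_{d+1}(m)$. It sets $\mathit{Acc}$ iff the machine accepts, and does not set it when aborting. A plan exists iff the input is accepted.

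*Problem (S).* Take a deterministic machine $Z$ that uses space $2^{L_d}=\exp_{d+2}(m)$, and an input for it. The program simulates a checker that reads a word up to its first end marker. The checker interprets one track of its initial tape as a position $j<2^{L_d}$. It clears another track and uses it to count positions. It verifies that:

- the word is a sequence of configurations of length $2^{L_d}$;
- the first is the initial configuration and the last is accepting;
- position $j$ of each later configuration follows correctly from positions $j-1,j,j+1$ of its predecessor.

A word passes for all initial tapes iff it is an accepting computation of $Z$.

Add an action $\mathit{in}_\sigma$ for each symbol $\sigma$, including the end marker. While the program waits for a symbol, $\mathit{step}$ does nothing and $\mathit{in}_\sigma$ supplies $\sigma$. At any other time, $\mathit{in}_\sigma$ stops the program permanently. The flag $\mathit{Acc}$ is set when the checker accepts after the end marker, and also when the program aborts.

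A sequence that solves (S) supplies the same word, up to the first end marker, in all complete interpretations. This word passes for every $j$, so $Z$ accepts. Conversely, supply an accepting computation, with sufficiently many $\mathit{step}$ actions before and after each symbol. One number of steps suffices for all interpretations. On complete ones, the run depends only on the initial tape content, for which there are finitely many possibilities. Incomplete ones abort during the initial sweep.

For fixed $d$, these reductions give the stated lower bounds. They are also polynomial in $d$, so letting $d$ grow with the input gives Tower-hardness. ∎

### Proof of Theorem 4

If no cycle contains a special edge, the requirements on a ranking have no cycle of positive weight. Every set following the pattern is then stratified, and Theorem 3 applies.

Otherwise, take a simple cycle $E_0\to E_1\to\dots\to E_k=E_0$ whose first edge is special. Rename the symbols in the proof of Theorem 1 so that they lie outside the pattern. Take a fresh role name $f$, and add $\top\sqsubseteq\exists f^-.\top$ to the precondition. Define:

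- for a concept name $E$: $\ \hat E=E$ and $\mathrm{add}(E,C)=E\oplus C$;
- for a role name $E$: $\ \hat E=\exists E^-.\top$ and $\mathrm{add}(E,C)=E\oplus f|_C$.

In both cases, $\mathrm{add}(E,C)$ adds $C$ to $\hat E$ on the original domain.

Let $\alpha$ execute $\mathrm{add}(E_1,\exists r.\hat E_0)$ and then $\mathrm{add}(E_{i+1},\hat E_i)$ for $i=1,\dots,k-1$. In these later steps, use $E_{i+1}\oplus E_i$ instead when both names are roles. Then $\{\alpha\}$ follows the pattern.

Replace $A$ by $\hat E_0$ in the precondition and the goal, and add $\hat E_i\sqsubseteq\hat E_0$ to the precondition for all $i$. Each execution of $\alpha$ preserves these inclusions and changes $\hat E_0$ to $\hat E_0\sqcup\exists r.\hat E_0$. Fresh elements never enter any $\hat E_i$. So $\alpha$ acts on $\hat E_0$ as $\beta$ acts on $A$, and both reductions of Theorem 1 carry over. ∎
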